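# When Does Confounding Robust Policy Learning Need Overlap?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy learning in the f-sensitivity model of Ishikawa and He (2023), which limits unobserved confounding by an f-divergence budget $\gamma$. Their learning guarantee is consistency at a fixed distribution. We determine the best uniform guarantee for maximizing their conditional moment lower bound when the logging probabilities can be arbitrarily small. We assume finitely many actions, known logging probabilities, and a correctly specified class of $N$ reward models on $[0,1]$ whose supports contain $0$. Under two regularity conditions on $f$, and for all small $\gamma$, we express the minimax regret through two moduli of smoothness of $f$, up to constants depending only on $f$. It follows that learning without overlap is possible exactly when $f$ grows linearly at infinity. The best possible rate is $(n\gamma)^{-1/2}+(n\gamma)^{-1}\log N$. It needs no margin condition, and it is attained exactly when $u^2f''(u)$ is bounded. The reverse KL and Jensen–Shannon models attain it. The Hellinger, Neyman and total variation models have rate $\sqrt{\log N/(n\gamma)}$, and the KL and Pearson models have constant regret.

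## 1 INTRODUCTION

Policies learned from logged data face two obstacles. Unrecorded variables may have influenced both the actions and the rewards, and some actions may have been taken too rarely to be assessed. Sensitivity analysis addresses the first obstacle by maximizing a worst-case policy value (Kallus and Zhou, 2021). The second is usually excluded by an *overlap* assumption, which bounds the logging probabilities away from zero.

Ishikawa and He (2023) extended the marginal sensitivity model of Tan (2006) to an f-sensitivity model. They lower bounded the policy value using conditional moment constraints, and proved that maximizing a kernel approximation of this bound is consistent for concave policy classes. Their framework allows any convex generator $f$, and they list seven choices. Their theory does not say how much data policy learning takes, or whether the answer depends on $f$.

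One feature of their model suggests that the two obstacles interact. The budget is averaged over the *logged* actions, so it is cheap to confound an action that is rarely taken. The worst-case value may therefore already discount the actions about which little is known. We determine when this happens and at what rate.

**Our contributions.** All results concern the conditional moment bound, in the setting of Section 2.

First, we give a learner whose regret does not depend on the smallest logging probability or directly on the number of actions (Theorem 1). It combines a predictor of the reward distribution with a scalar update for the price of the budget.

Second, we prove a matching lower bound for all learners when $\gamma$ is below a constant depending on $f$ (Theorem 2). The two bounds agree without logarithmic factors for every generator satisfying Assumption 2. They require no parametric form of $f$ and no differentiability away from $1$.

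Third, we characterize the generators in this class that allow learning without overlap, and those for which the model complexity enters at the fast rate $1/n$ (Corollary 1). The seven divergences of Ishikawa and He fall into three groups (Table 1), although six of them have the same quadratic shape near the unconfounded case.

**Related work.** Dorn and Guo (2023) derived sharp bounds in Tan's model. For policy learning in that model, Kallus and Zhou (2021) and Hess et al. (2026) give $n^{-1/2}$ guarantees under overlap. Ishikawa et al. (2023) extend consistency under f-constraints to VC classes. Zhang and Zhao (2022) study evaluation under a related average-case budget.

Distributionally robust policy learning has $n^{-1/2}$ upper and lower bounds under overlap (Si et al., 2023; Wang et al., 2025). Pessimistic methods remove uniform overlap but still need the optimal policy to be covered (Jin et al., 2022). For robust evaluation, Duchi and Namkoong (2021) and Li (2026) show that the growth of $f$ governs the sample complexity, and superlinear growth is the favorable case. In our problem the lower end of the support is known and overlap is absent, and the ordering reverses.

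The closest fast rates are those of Zhao et al. (2025), who obtain $\tilde O(1/n)$ regret without coverage after adding a known, strongly convex penalty on the policy. See also Zhao et al. (2026), and Sawarni et al. (2025) for fast rates through abstention. Our objective has no added penalty. Its curvature depends on the unknown rewards and can vanish.

We borrow several tools: Bayesian mixture prediction (Yang and Barron, 1999), exponentiated gradient updates (Kivinen and Warmuth, 1997), smoothing by envelopes (Lasry and Lions, 1986), and testing against mixtures (Tsybakov, 2009). Lemma 2 is in the spirit of the bound of Barron and Cover (1988) on the cost of investing under a wrong distribution. Our moduli are weighted variants of those of Ditzian and Totik (1987), which Jiao et al. (2017) used in functional estimation.

## 2 BACKGROUNDS AND PROBLEM SETTINGS

### 2.1 The f-sensitivity Model

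We observe $n$ independent copies of $(X,T,Y)$, where $X\sim\nu$, $T\sim p(\cdot|X)$ and $Y\sim P(\cdot|T,X)$. The actions were actually chosen by a base policy $\pi_{\rm base}(t|x,u)$ that depends on an unobserved $U$. The f-sensitivity model requires
$$\mathbb E f\big(p(T|X)/\pi_{\rm base}(T|X,U)\big)\le\gamma .$$
For $f=-\log$, this says that the conditional mutual information $I(T;U|X)$ is at most $\gamma$.

Ishikawa and He show that, under this model, the value of a policy $\pi(t|x)$ is at least
$$
V(\pi):=\inf\left\{\mathbb E\left[w\,\frac{\pi(T|X)}{p(T|X)}\,Y\right]:\ w\ge0,\ \ \mathbb E[w|T,X]=1,\ \ \mathbb Ef(w)\le\gamma\right\},
$$
where $w=w(Y,T,X)$. This is their $V^{\rm CMC}_{\inf}$, and it is concave in $\pi$. Equivalently, an adversary replaces each reward law $P(\cdot|t,x)$ by some $Q(\cdot|t,x)\ll P(\cdot|t,x)$, subject to $\mathbb E_{T,X}D_f(Q\|P)\le\gamma$. Here $D_f(Q\|P)=\mathbb E_Pf(dQ/dP)$.

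### 2.2 Minimax Regret

**Assumption 1 (Data).** The action space is finite, and $p(t|x)>0$ is known. Every reward law $P(\cdot|t,x)$ is supported in $[0,1]$, and its support contains $0$.

The support condition is qualitative. It holds for binary rewards with success probabilities below one, and for reward densities that are positive near zero.

The regret of a possibly randomized policy is $\mathrm{Reg}(\hat\pi)=\sup_\pi V(\pi)-V(\hat\pi)$, where the supremum is over all policies. We study
$$
\mathcal R_n(\gamma,N):=\sup_{p,\ |\mathcal F|\le N}\ \inf_{\hat\pi}\ \sup_{\nu,\ P\in\mathcal F}\ \mathbb E\,\mathrm{Reg}(\hat\pi).
$$
The outer supremum ranges over context spaces, action spaces, logging probabilities and reward model classes satisfying Assumption 1. The learner knows $p$ and $\mathcal F$, but not $\nu$ or $P$. Throughout, we write $m:=n\gamma$.

### 2.3 Generators and Their Moduli

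Adding a multiple of $u-1$ to $f$ does not change $V$, so we take $f\ge0$. We set $f(0)=f(0+)$ and define
$$
g(s):=sf(1/s),\qquad A:=g(0):=\lim_{u\to\infty}f(u)/u .
$$
The function $g$ is convex. Moving an outcome from observed probability $qs$ to probability $q$ contributes $q\,g(s)$ to the divergence. With $g'$ denoting the left derivative, let
$$
J(s):=1+\max\{0,\ sg'(s)-g(s)\},\qquad W(s):=(1+s)J(s).
$$
Since $sg'(s)-g(s)=-f'_+(1/s)$, the function $J$ is nondecreasing, and we take it to be $1$ on all of $[0,1]$.

**Assumption 2 (Generator).** The function $f$ is convex, nonnegative and finite on $(0,\infty)$, and it vanishes only at $1$. Moreover:

1. For some $c_0\ge0$, the function $f(u)-c_0|u-1|$ has a Lipschitz derivative near $1$, and this derivative vanishes at $1$.
2. $\sup_{s>0}J(2s)/J(s)<\infty$.

Condition 1 allows a corner at $1$. Condition 2 is a doubling condition on the slope of $f$ near $0$. All seven divergences in Table 1 satisfy the assumption.

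Write $\Delta^1_hg(s)=g(s+h)-g(s)$ and $\Delta^2_hg(s)=g(s+h)-2g(s)+g(s-h)$. For $r=1,2$, define
$$
\omega_r(\delta):=\sup_{0<h\le s}\ \frac{|\Delta^r_hg(s)|}{W(s)+h^2/(\delta s)}. \tag{1}
$$
Both moduli are nondecreasing, and $\omega_r(a\delta)\le a\,\omega_r(\delta)$ for $a\ge1$. If $A=\infty$, then $\omega_2=\infty$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $f$. For $\delta\le1$,
$$
\omega_1(\delta)\ge c\sqrt\delta,\qquad \omega_2(\delta)\ge c\delta,\qquad \omega_2(\delta)\ge c\sqrt\delta\ \text{ if }c_0>0. \tag{2}
$$
These follow by taking $(s,h)=(2,\sqrt\delta)$, $(1,1)$ and $(1,\sqrt\delta)$, respectively.

## 3 LEARNING WITH A PRICED BUDGET

The learner replaces the budget constraint by a price $\lambda$, which separates the problem across contexts. It adjusts the price using an estimate of how much budget the adversary spends.

### 3.1 Smooth Generators

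We first replace $f$ by a nearby generator $\tilde f$. Let
$$\tilde g(s)=s\tilde f(1/s),\qquad \tilde A=\tilde g(0),\qquad b(u)=\tilde f(u)-u\tilde f'(u),\qquad \Psi(s)=s\log s .$$
Note that $b(u)=\tilde g'(1/u)$. We call $\tilde f$ **$(L,\sigma,B)$-smooth** if it is nonnegative, convex and continuously differentiable on $[0,\infty)$, with $\tilde f(1)=0$, and if

- **(S1)** $L\Psi-\tilde g$ is convex on $[0,\infty)$;
- **(S2)** $b^2\le\sigma^2(\tilde f+|\tilde f'|)$ and $\sigma^2\ge\max\{1,\tilde A\}$;
- **(S3)** $\tilde A+\sup b\le B$.

We write $\tilde V$ and $\tilde D$ for the bound and the divergence defined by $\tilde f$.

### 3.2 The Learner

Let $\hat P_i(\cdot|t,x)$ be a prediction of the reward law based on the first $i-1$ observations. We say that the predictor has *redundancy* at most $\rho$ if
$$\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(P(\cdot|T_i,X_i)\,\|\,\hat P_i(\cdot|T_i,X_i)\big)\le\rho .$$
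The Bayesian mixture with a uniform prior on $\mathcal F$ has redundancy at most $\log N$. For binary rewards and finitely many contexts, Laplace's rule has redundancy at most $|\mathcal X||\mathcal T|\log(n+1)$.

Round the rewards down to multiples of $1/M$, and round the predicted laws accordingly. Set $\lambda_1=1/\gamma$ and $\alpha=1/(\sigma\sqrt m+B)$. For $i=1,\dots,n$:

1. At each $x$, let $(\pi_i,Q_i)$ be a measurably selected saddle point of the finite-dimensional game
$$
\max_{\pi(\cdot|x)}\ \min_{Q\ll\hat P_i}\ \sum_t\Big\{\pi(t|x)\,\mathbb E_{Q(\cdot|t,x)}Y+\lambda_i\,p(t|x)\,\tilde D\big(Q(\cdot|t,x)\|\hat P_i(\cdot|t,x)\big)\Big\}.
$$
2. With $w_i=dQ_i/d\hat P_i$, define
$$\ell_i(y,t,x)=\mathbb E_{Q_i(\cdot|t,x)}\tilde f'(w_i)+b\big(w_i(y,t,x)\big).$$
3. Set $z_i=\alpha\,(\ell_i(Y_i,T_i,X_i)-\gamma)$ and $\lambda_{i+1}=\min\{1/\gamma,\ \lambda_ie^{z_i}\}$.

The output is $\hat\pi=\frac1n\sum_i\pi_i$.

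The mean of $\ell_i$ is the linearization of $P\mapsto\tilde D(Q_i\|P)$ at $\hat P_i$. Prediction errors therefore affect the estimated spending only at second order.

## 4 THEORETICAL ANALYSIS

We state the upper bound, the lower bound and their consequences in turn. All proofs are in the appendices.

### 4.1 Upper Bound

**Proposition 1 (Regret for smooth generators).** Suppose that Assumption 1 holds, $0<\gamma\le1$, the generator $\tilde f$ is $(L,\sigma,B)$-smooth, and the redundancy is at most $\rho$. Then, for an absolute constant $C$,
$$
\sup_\pi\tilde V(\pi)-\mathbb E\tilde V(\hat\pi)\le C\left(\frac{\sigma}{\sqrt m}+\frac{B+L\rho}{m}\right)+\frac2M .
$$

The moduli measure how well $f$ can be approximated by a smooth generator.

**Lemma 1 (Smoothing).** Under Assumption 2, there is an $\varepsilon_0>0$, depending only on $f$, with the following property. Suppose that $\delta\ge1/m$ and $\varepsilon:=\omega_1(1/m)+\omega_2(\delta)\le\varepsilon_0$. Then some $(C\varepsilon/\delta,\ C\varepsilon\sqrt m,\ C\varepsilon m)$-smooth generator satisfies $|\tilde V(\pi)-V(\pi)|\le C\varepsilon$ for every policy and every distribution with rewards in $[0,1]$.

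Taking $\delta=\rho/m$ and $M=\lceil1/\varepsilon\rceil$ gives the next theorem. If $\varepsilon>\varepsilon_0$, any policy satisfies it, because the regret is at most one.

**Theorem 1 (Learning without overlap).** Suppose that Assumptions 1 and 2 hold and $0<\gamma\le1$. Given a predictor with redundancy at most a known $\rho\ge1$, one can learn a policy with
$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\left[\omega_1\!\left(\frac1{n\gamma}\right)+\omega_2\!\left(\frac{\rho}{n\gamma}\right)\right].
$$

### 4.2 Lower Bound

**Theorem 2 (Minimax regret).** Under Assumption 2, there is a $\gamma_0\in(0,1]$, depending only on $f$, such that for all $0<\gamma\le\gamma_0$, $n\ge1$ and $N\ge2$,
$$
\mathcal R_n(\gamma,N)\asymp\min\left\{1,\ \omega_1\!\left(\frac1{n\gamma}\right)+\omega_2\!\left(\frac{\log N}{n\gamma}\right)\right\}.
$$
The implied constants depend only on $f$. The lower bound holds with two actions, finitely many contexts and known $\nu$.

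The hard instances have a safe action and a risky one. The learner must decide whether the budget suffices to bring the risky action down to the level of the safe one in every context. A common shift of the reward probabilities changes the required budget by a first difference of $g$. A shift with mean zero across contexts changes it by a second difference, and such a shift can be hidden among $N$ candidates.

This lower bound also limits the setting of Theorem 3 of Ishikawa and He. With finitely many contexts, indicator features make their kernel bound equal to $V$. Our proof uses one comparison policy per reward model, so it also applies to learning within the mixtures of $N$ given policies.

### 4.3 Consequences for the Choice of Divergence

**Corollary 1 (Classification).** Suppose that Assumption 2 holds, and fix $0<\gamma\le\gamma_0$.

1. For each $N\ge2$, we have $\mathcal R_n(\gamma,N)\to0$ as $n\to\infty$ if and only if $\lim_{u\to\infty}f(u)/u<\infty$.
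2. We always have $\mathcal R_n(\gamma,N)\ge c\min\{1,\ m^{-1/2}+\log N/m\}$. A matching upper bound holds for all $n$ and $N\ge2$ if and only if $f+L\log$ is concave for some $L$. For twice differentiable $f$, this means $\sup_uu^2f''(u)<\infty$.
3. For the Cressie–Read generator with $f''(u)=u^{k-2}$ and $k<1$,
$$
\mathcal R_n(\gamma,N)\asymp\min\left\{1,\ \frac1{\sqrt m}+\left(\frac{\log N}m\right)^{a(k)}\right\},\qquad a(k)=\min\left\{1-k,\ \frac1{1-k}\right\}.
$$

**Table 1.** Minimax regret for $\gamma\le\gamma_0$, up to constants and capped at one. Generators are shown up to a multiple of $u-1$.

| Divergence | $f(u)$ | $\mathcal R_n(\gamma,N)$ |
|---|---|---|
| Reverse KL | $-\log u$ | $(n\gamma)^{-1/2}+\log N/(n\gamma)$ |
| Jensen–Shannon | $\frac u2\log u-\frac{u+1}2\log\frac{u+1}2$ | $(n\gamma)^{-1/2}+\log N/(n\gamma)$ |
| Squared Hellinger | $(\sqrt u-1)^2$ | $\sqrt{\log N/(n\gamma)}$ |
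| Neyman $\chi^2$ | $1/u-1$ | $\sqrt{\log N/(n\gamma)}$ |
| Total variation | $\frac12\lvert u-1\rvert$ | $\sqrt{\log N/(n\gamma)}$ |
| KL | $u\log u$ | $1$ |
| Pearson $\chi^2$ | $(u-1)^2$ | $1$ |

Tan's model also has constant minimax regret (Appendix C.1). In the first two rows, reaching a small regret $\epsilon$ takes $n\asymp\gamma^{-1}(\epsilon^{-2}+\epsilon^{-1}\log N)$ observations. In the next three, it takes $n\asymp\gamma^{-1}\epsilon^{-2}\log N$.

## 5 CONCLUSION

We determined the minimax regret of maximizing the conditional moment bound without overlap. The generator decides both whether learning is possible and how the rate depends on model complexity. Within the Cressie–Read family, the mutual information budget is the unique choice that attains the best rate.

The upper bound uses known logging probabilities, a reward model and randomized policies. It is not a guarantee for the kernel estimator itself. Our target $V$ is a relaxation of the worst case over actual confounders, and we make no claim about regret for the unrelaxed problem.

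## A Regret for Smooth Generators

Constants in this appendix are absolute. Let $\varphi(z)=e^z-1-z$.

### A.1 A Single Action

Fix $\theta\ge0$ and a law $\hat P$ on a finite subset of $[0,1]$. Let $\hat Q$ minimize $\theta\,\mathbb E_QY+\tilde D(Q\|\hat P)$ over $Q\ll\hat P$. Put
$$w=d\hat Q/d\hat P,\qquad a=\mathbb E_{\hat Q}\tilde f'(w),\qquad \ell=a+b(w).$$

**Lemma 2 (Linearized spending).** Let $P\ll\hat P$ with $P(0)>0$.

1. Every $Q\ll P$ satisfies $\theta\,\mathbb E_QY+\tilde D(Q\|P)\ge\theta\,\mathbb E_{\hat Q}Y+\mathbb E_P\ell$.
2. Some $Q^\circ\ll P$ satisfies $\mathbb E_{Q^\circ}Y\le\mathbb E_{\hat Q}Y$ and $\tilde D(Q^\circ\|P)\le\mathbb E_P\ell+L\,\mathrm{KL}(P\|\hat P)$.
3. If $0<\alpha\le1/B$, then $\mathbb E_P\varphi(\alpha(\ell-\gamma))\le C\alpha^2(\sigma^2\theta+\gamma^2)+C\alpha L\,\mathrm{KL}(P\|\hat P)$.

**Proof.** First-order optimality gives
$$
\theta y+\tilde f'(w(y))\le\theta y'+\tilde f'(w(y'))\quad\text{whenever }\hat Q(y)>0\text{ and }\hat P(y')>0. \tag{3}
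$$

*Part 1.* The tangent inequality $\tilde f(z)\ge b(w)+z\tilde f'(w)$ gives $\tilde D(Q\|P)\ge\mathbb E_Pb(w)+\mathbb E_Q\tilde f'(w)$. Add $\theta\,\mathbb E_QY$ and apply (3).

*Part 2.* Let $G(y)=P(y)\tilde f(\hat Q(y)/P(y))$ if $P(y)>0$, and $G(y)=\tilde A\hat Q(y)$ otherwise. By (S1),
$$\tilde g(s)\le\tilde g(s')+\tilde g'(s')(s-s')+L\{s\log(s/s')-s+s'\}.$$
If $\hat Q(y)>0$, substitute $s=P(y)/\hat Q(y)$ and $s'=1/w(y)$, and multiply by $\hat Q(y)$. Since $\tilde g(s')-s'\tilde g'(s')=\tilde f'(w)$, we obtain
$$
G\le\hat Q\,\tilde f'(w)+P\,b(w)+L\{P\log(P/\hat P)-P+\hat P\}.
$$
This also holds if $\hat Q(y)=0$, because $\tilde f(0)=b(0)$. Summing gives $\sum_yG(y)\le\mathbb E_P\ell+L\,\mathrm{KL}(P\|\hat P)$.

Form $Q^\circ$ by moving to $0$ all the mass that $\hat Q$ puts outside the support of $P$. This does not increase the mean. Since $\tilde f'\le\tilde A$, we have $\tilde D(Q^\circ\|P)\le\sum_yG(y)$.

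*Part 3.* Comparing $\hat Q$ with $\hat P$ shows that $\mathbb E_{\hat P}\tilde f(w)\le\theta$. Some outcome has $w\ge1$ and some has $w\le1$, so (3) gives $|\tilde f'(w)|\le\theta$. Hence $\mathbb E_{\hat P}b(w)^2\le2\sigma^2\theta$ by (S2). It follows that
$$
-\sigma\sqrt{2\theta}\le\mathbb E_{\hat P}[\tilde f(w)-b(w)]=a\le\min\{\tilde A,\theta\}\le\sigma\sqrt\theta .
$$

Write $b=b_+-b_-$. The positive part vanishes on $[1,\infty)$, and $\tilde f\le|\tilde f'|$ on $[0,1]$. Thus $b_+(w)^2\le2\sigma^2\theta$ pointwise.

Let $\tau(z)=\min\{z^2,|z|\}$. Then $\varphi(z)\le\tau(z)$ for $z\le1$, and $\tau(z+z')\le4\tau(z)+4\tau(z')$. Since $\alpha\ell\le1$ by (S3),
$$
\varphi(\alpha(\ell-\gamma))\le C\alpha^2(\sigma^2\theta+\gamma^2)+4\tau(\alpha b_-(w)).
$$
For $\xi\ge0$, the variational formula for KL gives $\mathbb E_P\xi\le\mathrm{KL}(P\|\hat P)+\mathbb E_{\hat P}[\xi e^\xi]$. Taking $\xi=\tau(\alpha b_-(w))/(2\alpha L)$ yields
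$$
\mathbb E_P\tau(\alpha b_-(w))\le2\alpha L\,\mathrm{KL}(P\|\hat P)+\alpha^2\,\mathbb E_{\hat P}\big[b_-(w)^2e^{b_-(w)/(2L)}\big].
$$

Put $F=\tilde f+|\tilde f'|$, so that $\mathbb E_{\hat P}F(w)\le2\theta$. It remains to show that $b_-^2e^{b_-/(2L)}\le C\sigma^2F$. Where $b_-(u)\le L$, this follows from (S2). Otherwise, choose $u_0\in(1,u)$ with $b_-(u_0)=L$. By (S1), $b_-(u)\le L(1+\log(u/u_0))$, so
$$
b_-(u)^2e^{b_-(u)/(2L)}\le CL^2\,\frac u{u_0}\le C\sigma^2F(u_0)\,\frac u{u_0}.
$$
Convexity gives $\tilde f(u)\ge(u/u_0)\tilde f(u_0)$ and $F(u)\ge(u-u_0+1)\tilde f'(u_0)\ge(u/u_0)\tilde f'(u_0)$. Therefore $F(u_0)u/u_0\le2F(u)$, as required. $\square$

### A.2 Proof of Proposition 1

Rounding changes $\tilde V$ by at most $1/M$. Indeed, $\mathbb E[w\pi/p]=1$ for every feasible $w$, and by Jensen's inequality we may replace $w$ by its conditional mean given $T$, $X$ and the rounded reward. Rounding also does not increase the redundancy. We may therefore assume a finite reward grid with $P(0|t,x)>0$. Finite redundancy implies that $P\ll\hat P_i$ almost surely.

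At the saddle point, Lemma 2 applies to each $(t,x)$ with $\theta=\pi_i(t|x)/(\lambda_ip(t|x))$. This choice satisfies
$$\lambda_i\sum_tp(t|x)\,\theta=1. \tag{4}$$
Identity (4) takes the place of an overlap assumption.

Conditionally on the first $i-1$ observations, let
$$v_i=\mathbb E_X\max_t\mathbb E_{Q_i(\cdot|t,X)}Y,\qquad d_i=\mathbb E\,\ell_i(Y_i,T_i,X_i).$$
The policy $\pi_i$ is supported on the maximizing actions. Multiplying Part 1 of Lemma 2 by $\lambda_ip(t|x)$, summing over $t$ and integrating over $x$ gives
$$\tilde V(\pi_i)\ge v_i+\lambda_i(d_i-\gamma). \tag{5}$$

Next we bound the optimal value. Let $\bar v$, $\bar d$ and $\bar Q$ be the averages of $v_i$, $d_i$ and $Q_i^\circ$ over both $i$ and the data. Every policy has value at most $\bar v$ under $\bar Q$. By convexity and Part 2, $\bar Q$ spends at most $\bar D:=\bar d+L\rho/n$.

If $\bar D\le\gamma$, then $\bar Q$ is feasible. Otherwise $(\gamma/\bar D)\bar Q+(1-\gamma/\bar D)P$ is feasible, and under it every policy has value at most $\bar v+(\bar D-\gamma)/\gamma$. Thus, for a nonrandom $\lambda^*\in\{0,1/\gamma\}$,
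$$\sup_\pi\tilde V(\pi)\le\bar v+\lambda^*(\bar d-\gamma)+L\rho/m .$$
Together with (5) and the concavity of $\tilde V$, this gives
$$
\sup_\pi\tilde V(\pi)-\mathbb E\tilde V(\hat\pi)\le\frac1{\alpha n}\,\mathbb E\sum_{i=1}^n(\lambda^*-\lambda_i)z_i+\frac{L\rho}m. \tag{6}
$$

Let $\Phi(\lambda)=\lambda^*\log(\lambda^*/\lambda)-\lambda^*+\lambda\ge0$. We have $\Phi(\lambda_1)\le1/\gamma$ and
$$\Phi(\lambda e^z)-\Phi(\lambda)=-(\lambda^*-\lambda)z+\lambda\varphi(z).$$
Clipping at $1/\gamma$ does not increase $\Phi$. The sum in (6) is therefore at most $1/\gamma+\sum_i\lambda_i\varphi(z_i)$. Part 3 of Lemma 2, identity (4) and $\lambda_i\le1/\gamma$ give
$$\mathbb E\sum_i\lambda_i\varphi(z_i)\le Cn\alpha^2(\sigma^2+\gamma)+C\alpha L\rho/\gamma .$$
Hence (6) is at most $1/(\alpha m)+C\alpha\sigma^2+CL\rho/m$. Substituting $\alpha$ completes the proof. $\square$

## B Construction of the Smooth Generator

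We prove Lemma 1. Since $\varepsilon$ is finite, $A<\infty$. For small $\varepsilon_0$, monotonicity of $\omega_2$ forces $1/m\le\delta<1$, so (2) applies. By (1), for $0<h\le s$,
$$
\Delta^2_hg(s)\le\varepsilon W(s)+\frac{\varepsilon h^2}{\delta s},\qquad |\Delta^1_hg(s)|\le\varepsilon W(s)+\frac{\varepsilon mh^2}{s}. \tag{7}
$$

### B.1 Truncation and Envelope

Let $S=\min\{1,A\}/(4\varepsilon)$, which we may assume is at least $8$. Convexity gives
$$\Delta^2_Sg(S)\ge J(S)-1+A\ge\min\{1,A\}J(S).$$
Comparing this with (7) at $s=h=S$ shows that
$$J(S)\le1/\delta. \tag{8}$$

Let $g_0(s)=g(s)-c_0|s-1|$, which is convex and nonnegative. Let $\hat g$ equal $g_0$ on $[0,S]$, and continue it affinely with slope $g_0'(S)$. Then $g-\hat g$ is convex, so $\Delta_h^2\hat g\le\Delta_h^2g$.

Set $L_0=K\varepsilon/\delta$ for a large constant $K\ge2$, and define
$$\bar g=L_0\Psi+\big(\text{the least concave majorant of }\hat g-L_0\Psi\text{ on }[0,\infty)\big).$$
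Equivalently,
$$\bar g(s)=\sup_Z\{\mathbb E\hat g(sZ)-L_0s\,\mathbb E[Z\log Z]\},$$
where $Z\ge0$ takes finitely many values and has mean one. Thus $\bar g$ is convex and continuous, with $\bar g(0)=\hat g(0)$. Since $L_0\Psi-\bar g$ is also convex, $\bar g$ is continuously differentiable on $(0,\infty)$.

The majorant is affine on each component of the open set $\{\bar g>\hat g\}$. These components are bounded, because $(\hat g-L_0\Psi)(s)/s\to-\infty$. Consider one of them, $(s-h,s+h)$. We use the elementary bounds
$$h^2/s\le\Delta_h^2\Psi(s)\le2h^2/s. \tag{9}$$
On the component, $\hat g-L_0\Psi$ lies below its chord, so
$$L_0h^2/s\le\Delta^2_h\hat g(s). \tag{10}$$
Combining (7) and (10) gives
$$h^2\le\frac{\delta sW(s)}{K-1},\qquad \Delta_h^2\hat g(s)\le2\varepsilon W(s).$$

If $s\le S$, then (8) implies $h^2\le s(1+s)/(K-1)$. If $s\ge S$, then $\Delta^2_h\hat g(s)\le\Delta^2_s\hat g(s)\le J(S)+A\le C/\delta$, so (10) implies $h^2\le Cs^2/K$. In both cases $h\le C(1+s)/\sqrt K$, with $C$ independent of $K$.

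We now fix $K$ large enough that the following hold.

- On each component, $1+x$ varies by a factor of at most $2$. By Assumption 2, $W$ then varies by a bounded factor.
- No component meets a fixed neighborhood $I$ of $1$. Such a component would lie where $g_0'$ is Lipschitz, so $\Delta_h^2\hat g(s)\le Ch^2$. This contradicts (10), since $L_0\ge cK$ by (2).
- Every component lies in $[0,3S]$, because (10) rules out a component inside $[S,\infty)$.

On a component, $\bar g$ lies below the chord of $\hat g$, and this chord exceeds $\hat g$ by at most $\Delta_h^2\hat g(s)$. Therefore $0\le\bar g-\hat g\le C\varepsilon W$ everywhere.

Let $H(x)=x^2/(2\varepsilon)$ for $|x|\le\varepsilon$, and $H(x)=|x|-\varepsilon/2$ otherwise. Define
$$\tilde g(s)=\bar g(s)+c_0H(s-1),\qquad\tilde f(u)=u\,\tilde g(1/u).$$
Then $\tilde f$ is convex and nonnegative, with $\tilde f(1)=0$ and $\tilde A\le A$. It is affine near $0$, so it extends to a continuously differentiable function on $[0,\infty)$. Condition (S1) holds with $L=L_0+2c_0/\varepsilon$, which is at most $C\varepsilon/\delta$ by (2). Moreover,
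$$
\tilde g\ge g-c_0\varepsilon/2\ \text{ on }[0,S],\qquad\tilde g\le g+C\varepsilon W\ \text{ everywhere},\qquad\tilde g\le g\ \text{ on }I. \tag{11}
$$

### B.2 Closeness of the Values

Let $\beta=C'\varepsilon$ for a large constant $C'$, so that $1/S\le\beta\le1$. Put $u^\beta=(1-\beta)u+\beta$. Replacing $w$ by $w^\beta$ preserves the conditional mean and changes every policy value by at most $2\beta$.

We first claim that $\tilde f(u^\beta)\le f(u)$. If $1/u^\beta\in I$, this is immediate from (11). Otherwise $u^\beta$ is bounded away from $1$, and convexity gives
$$
f(u)-f(u^\beta)\ge\beta\,|u^\beta-1|\,|f'_+(u^\beta)|\ge c\beta(1+u^\beta)J(1/u^\beta).
$$
By (11), $\tilde f(u^\beta)-f(u^\beta)\le C\varepsilon(1+u^\beta)J(1/u^\beta)$. The claim follows for large $C'$, and hence $\tilde V\le V+2\beta$.

Conversely, let $w$ be feasible for $\tilde f$. Since $w^\beta\ge1/S$, (11) gives
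$$\mathbb E[f(w^\beta)|t,x]\le\mathbb E[\tilde f(w)|t,x]+c_0\varepsilon/2 .$$
Let $e=\mathbb E[\,|w^\beta-1|\mid t,x]$. If $e\le\varepsilon/2$, replace $w^\beta$ by $1$, which costs nothing. Otherwise, multiply $w^\beta-1$ by $1-\varepsilon/(2e)$. Because $f(u)\ge c_0|u-1|$, this lowers the conditional cost by at least $c_0\varepsilon/2$. The resulting weight is feasible for $f$, so $V\le\tilde V+2\beta+\varepsilon/2$.

### B.3 Bounds on the Derivative

For $1/m\le s\le3S$, (8) and $\delta m\ge1$ imply $W(s)\le Cms$. We may therefore take $h=c\sqrt{sW(s)/m}\le s$.

We have $|\Delta^1_h\tilde g(s)|\le|\Delta^1_hg(s)|+C\varepsilon W(s)$. If $s+h\le S$, this follows from (11). Otherwise $s>1$, and the increment of $\hat g+c_0H(\cdot-1)$ lies between $0$ and that of $g$. Now (7), (S1) and $L\le C\varepsilon m$ give
$$
|\tilde g'(s)|\le\frac{|\Delta_h^1\tilde g(s)|}h+\frac{Lh}s\le C\varepsilon\sqrt{mW(s)/s}.
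$$
For $s<1/m$, (S1) then gives
$$|\tilde g'(s)|\le C\varepsilon m\big(1+\log(1/(ms))\big)\le C\varepsilon\sqrt{m/s}.$$
For $s\ge3S$, the derivative is constant. Altogether,
$$
b(u)^2\le C\varepsilon^2m\cdot\begin{cases}u,&u\ge1,\\ J(\min\{1/u,S\}),&u\le1.\end{cases} \tag{12}
$$
By (2), $\varepsilon^2m\ge c$. Together with (8), this proves (S3) with $B=C\varepsilon m$.

We check (S2), with $\sigma=C\varepsilon\sqrt m$, on three ranges.

- For $u\ge2$, (11) gives $\tilde f(u)\ge cu$, and (12) applies.
- For $1/8\le u\le2$, we have $|b(u)|\le C$, since $\tilde g$ is convex and bounded on $[0,16]$. Also $|b|\le\tilde f+2|\tilde f'|$ there.
- For $u\le1/8$, let $s=\min\{1/u,S\}$. The interval $(s/4,s)$ is too long to lie in one component, so it contains a point $x$ with $\bar g(x)=\hat g(x)$. At this point, $\tilde g(x)\le g(x)$ and $\tilde g'(x)\ge g'(x)$. Since $x>2$,
$$|\tilde f'(u)|\ge x\tilde g'(x)-\tilde g(x)\ge J(x)-1\ge cJ(s),$$
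and (12) applies again. $\square$

## C Lower Bounds

The upper bound in Theorem 2 is Theorem 1 with $\rho=\max\{1,\log N\}$. We now prove the lower bound. Action $0$ is the safe action and action $1$ is the risky one.

### C.1 Superlinear Generators and Tan's Model

Suppose that $A=\infty$. Use a single context, with $p(1)=1/(4n)$. The safe action pays $1/2$ with probability $1-\zeta$ and $0$ otherwise. Under one model, the risky action always pays $0$. Under the other, it pays $1$ with probability $1-\zeta$ and $0$ otherwise.

Raising the probability of a zero reward from $\zeta$ to a fixed $z>0$ costs at least $p(t)\,z\,g(\zeta/z)$, which diverges as $\zeta\to0$. In Tan's model the weights are bounded, so the same change becomes infeasible.

The two regrets therefore converge uniformly to $\hat\pi(1)/2$ and $(1-\hat\pi(1))/2$. The sample distributions are within total variation distance $1/4$. For small $\zeta$, one of the two expected regrets is at least $1/8$.

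### C.2 The Construction for Linear Growth

Now suppose that $A<\infty$. Take $r=1$ with $\delta=1/m$, or $r=2$ with $\delta=\log N/m$. Fix $0<h<s$ with $\Delta_h^rg(s)\ne0$. We show that the minimax regret is at least a constant times the ratio in (1). Since $g$ is continuous, this gives $\mathcal R_n(\gamma,N)\ge c\,\omega_r(\delta)$ and completes the proof.

**Bernoulli costs.** Split $g=g_-+g_+$, where $g_-=g\mathbf 1_{[0,1]}$ and $g_+=g\mathbf 1_{[1,\infty)}$. For $v,\mu\in(0,1)$, the least divergence needed to give $\mathrm{Bern}(\mu)$ a mean of at most $v$ is
$$
d(v,\mu)=v\,g_+\!\left(\frac\mu v\right)+(1-v)\,g_-\!\left(\frac{1-\mu}{1-v}\right). \tag{13}
$$
Both terms are convex and nondecreasing in $\mu$. The function $d$ is also convex in $v$. It has a subgradient $-\theta(v,\mu)$ in $v$, taken to be zero when $\mu\le v$, that satisfies
$$0\le d(v,\mu)\le\theta(v,\mu)\le A+J(\mu/v).$$

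Let $q=1/(4(1+s))$. At least one of $|\Delta^r_hg_\pm(s)|$ is at least $|\Delta_h^rg(s)|/2$.

- If this holds for $g_+$, set $v=q$ and $\mu(s')=qs'$.
- Otherwise, set $v=1-q$ and $\mu(s')=1-qs'$.

By (13), in either case,
$$\big|\Delta^r_h\,d(v,\mu(\cdot))(s)\big|\ge\tfrac q2|\Delta^r_hg(s)|. \tag{14}$$
For $|s'-s|\le h$, we have $\mu(s')/v\le\max\{2s,4/3\}$, and so $\theta(v,\mu(s'))\le CJ(s)$. Define
$$\kappa=\frac{c_1}{q\,\{W(s)+h^2/(\delta s)\}}\le\frac{4c_1}{J(s)},$$
where $c_1\le1/2$ is a constant small enough that $\kappa\,\theta(v,\mu(s'))\le1$.

**Contexts and rewards.** Each context $x$ has a level $v(x)$ and a logging probability $p(1|x)=\gamma\kappa(x)$. The safe action pays $v(x)$ with probability $1-\zeta$ and $0$ otherwise. The risky action has a Bernoulli reward.

- With probability $1/2$, the context is a single *anchor*. There $v(x)=1/4$, the risky mean is $1/2$, and $\kappa(x)=\kappa_a$ is specified below.
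- Otherwise, the context is a uniform vector $\xi\in\{\pm1\}^{N-1}$. There $v(x)=v$, $\kappa(x)=\kappa$, and the risky mean is $\mu(s')$.

The null model has $s'=s$. For $r=1$, there is one alternative, with $s'=s+h$. For $r=2$, there are $N-1$ alternatives, and the $j$th has $s'=s+h\xi_j$.

Write $d(x)$ and $\theta(x)$ for the corresponding quantities at context $x$. Bringing the risky mean down to at most $v(x)$ in every context costs $\gamma\,\mathbb E[\kappa(X)d(X)]$. The contexts other than the anchor contribute at most $1/2$ to this expectation. Their contribution is the same for all alternatives, and it differs from that of the null by some $2\eta\le1/2$. By (14),
$$\eta\ge\frac{c_1}{16}\cdot\frac{|\Delta_h^rg(s)|}{W(s)+h^2/(\delta s)}. \tag{15}$$

Let $d_a=d(1/4,1/2)>0$. Choose $\kappa_a\in[1/d_a,2/d_a]$ so that the two values of $\mathbb E[\kappa(X)d(X)]$ are $1-\eta$ and $1+\eta$. We call the corresponding models *cheap* and *costly*. For small $\gamma_0$, we have $p(1|x)\le1/2$ in every context.

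### C.3 Separation of the Optimal Policies

Let $\bar v=\mathbb Ev(X)$, and let $\pi_a$ be the probability that $\pi$ gives the risky action at the anchor.

**Upper bounds for every policy.** Let the adversary leave the safe action unchanged and bring the risky mean to at most $v(x)$ away from the anchor. It spends the rest of the budget at the anchor.

In a costly model, convexity gives $d(1/4+\eta/2,1/2)\le(1-2\eta)d_a$. The anchor mean $1/4+\eta/2$ is therefore affordable.

In a cheap model, $d(1/4-z/8,1/2)\le d_a+z\,d(1/8,1/2)$ for $z\in[0,1]$. The anchor mean $1/4-z/8$ is therefore affordable for $z=\eta d_a/d(1/8,1/2)$.

With $c_2=d_a/(16\,d(1/8,1/2))\le1/16$, we obtain
$$
V(\pi)\le\bar v+\eta\pi_a/4\quad\text{(costly)},\qquad V(\pi)\le\bar v-c_2\eta\pi_a\quad\text{(cheap)}. \tag{16}
$$

**Comparison policies.** Choose a constant $c_3>0$ such that $c_3\kappa(x)\theta(x)\le1$ in every context. Decrease $\gamma_0$ so that $2\gamma/f(2)\le c_2c_3$. For $\Lambda\in[c_2c_3,c_3]$, consider the policy $\pi^\Lambda(1|x)=\Lambda\kappa(x)\theta(x)$ and the price $\lambda=\Lambda/\gamma$.

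For the risky action, the subgradient inequality shows that every $Q$ satisfies
$$\pi^\Lambda(1|x)\,\mathbb E_QY+\lambda p(1|x)D_f(Q\|P)\ge\pi^\Lambda(1|x)\,v(x)+\Lambda\kappa(x)d(x).$$
For the safe action, putting mass $z$ on zero requires divergence at least $\zeta f(z/\zeta)\ge f(2)(z-2\zeta)_+$. Since $\lambda p(0|x)f(2)\ge1$,
$$\pi^\Lambda(0|x)\,\mathbb E_QY+\lambda p(0|x)D_f(Q\|P)\ge\pi^\Lambda(0|x)\,v(x)-2\zeta .$$
Adding these inequalities and integrating gives
$$V(\pi^\Lambda)\ge\bar v-2\zeta+\Lambda\big(\mathbb E[\kappa(X)d(X)]-1\big).$$

Take $\Lambda=c_3$ in a costly model and $\Lambda=c_2c_3$ in a cheap model. By (16), the regret is at least $c_2c_3\eta-2\zeta$ in each of two cases:

- the model is costly and $\pi_a\le2c_3$;
- the model is cheap and $\pi_a>2c_3$.

### C.4 Indistinguishability

For one observation, the $\chi^2$-divergence of any alternative from the null is
$$\chi=\frac{\gamma\kappa}2\cdot\frac{(qh)^2}{qs(1-qs)}\le c_1\gamma\delta .$$
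For $r=1$, the divergence for $n$ observations is at most $e^{c_1}-1\le1$.

For $r=2$, the likelihood ratios of distinct alternatives have inner product one under the null, because $\mathbb E\xi_j\xi_k=0$. The uniform mixture of the alternatives therefore has divergence
$$\frac{(1+\chi)^n-1}{N-1}\le\frac{N^{c_1}-1}{N-1}\le1 .$$

In both cases, the total variation distance from the null is at most $1/2$. The test $\mathbf 1\{\hat\pi_a>2c_3\}$ for a costly model thus errs with probability at least $1/4$ under some model. Taking $\zeta=c_2c_3\eta/4$, the expected regret under that model is at least $c_2c_3\eta/8$. Together with (15), this proves Theorem 2. $\square$

## D Evaluation of the Moduli

We prove Corollary 1 and verify Table 1. It suffices to consider $\delta\le1$. For $h\le s$,
$$
\frac{h}{W(s)+h^2/(\delta s)}\le\min\left\{\frac s{W(s)},\ \sqrt{\frac{\delta s}{W(s)}}\right\}=:E_\delta(s)\le\min\left\{\frac1{J(s)},\ \sqrt\delta\right\}. \tag{17}
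$$
By the doubling condition, $\omega_1(\delta)\le C\sup_s|g'(s)|E_\delta(s)$.

**Part 1.** Appendix C.1 covers $A=\infty$. Suppose that $A<\infty$, and fix $s_0>1$. By uniform continuity of $g$ on $[0,2s_0]$, the ratios in (1) tend to zero uniformly over $s\le s_0$ as $\delta\to0$.

For $s>s_0$, we have $\Delta^2_hg(s)\le J(2s)+A$. Since $dJ=s\,dg'$ on $(1,\infty)$, we also have $g'(2s)\le g'(s_0)+J(2s)/s_0$. Using (17), both ratios are at most $g'(s_0)\sqrt\delta+C/s_0$. Letting $\delta\to0$ and then $s_0\to\infty$ shows that both moduli tend to zero.

**Part 2.** The lower bound follows from (2). The function $f+L\log$ is concave if and only if $L\Psi-g$ is convex, because the map $f\mapsto g$ preserves convexity and is its own inverse.

Suppose that $L\Psi-g$ is convex. Then (9) gives $\omega_2(\delta)\le2L\delta$. Also $|g'(s)|\le L|\log s|$. For $s\ge1$, this implies $(g'^2)'\le2Ls\,g''=2LJ'$ almost everywhere, so $g'^2\le2LJ$. Thus $g'(s)^2\le CW(s)/s$ for all $s$, and $\omega_1(\delta)\le C\sqrt\delta$.

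Conversely, suppose that the matching upper bound holds. Letting $n,N\to\infty$ with $\log N/m\to\delta$ in Theorem 2 shows that $\omega_2(\delta)\le L\delta$ for some $L$ and all small $\delta$. Letting $\delta\to0$ in (1) then gives
$$\Delta^2_hg(s)\le Lh^2/s\le L\Delta^2_h\Psi(s).$$
Hence $L\Psi-g$ is midpoint convex and continuous, and so it is convex.

**Part 3.** Here $g''(s)=s^{-k-1}$ and $W(s)\asymp(1+s)^{2-k}$. Since $k<1$, we have $\Delta^2_hg(s)\asymp h^2s^{-k-1}$ for all $h\le s$. Therefore
$$\omega_2(\delta)\asymp\sup_{s>0}\min\{s^{1-k}(1+s)^{k-2},\ \delta s^{-k}\}\asymp\delta^{a(k)}.$$
The order of the supremum is attained at $s=\delta$ when $k\ge0$, and at $s=\delta^{-1/(1-k)}$ when $k<0$.

Part 2 bounds $\omega_1$ when $k=0$. For $k\ne0$, we have $|g'(s)|\le C(1+s^{-k})$. Apart from a term $C\sqrt\delta$, (17) bounds $\omega_1(\delta)$ by a constant times
$$
\sup_{s\le1}\min\{s^{1-k},\ \sqrt\delta\,s^{1/2-k}\}\quad(k>0),\qquad\sup_{s\ge1}\min\{s^{-1},\ \sqrt\delta\,s^{-(1+k)/2}\}\quad(k<0).
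$$
Each is at most $\sqrt\delta+\delta^{a(k)}$, which proves Part 3.

**Table 1.** The reverse KL, Hellinger and Neyman generators are multiples of the Cressie–Read generators with $k=0$, $1/2$ and $-1$. The Jensen–Shannon generator has $u^2f''(u)=u/(2(u+1))\le1/2$, so Part 2 applies. For total variation, $g$ is Lipschitz and $c_0>0$, so (2) and (17) give $\omega_1(\delta)\asymp\omega_2(\delta)\asymp\sqrt\delta$. The KL and Pearson generators have $A=\infty$. $\square$
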